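# False Discoveries in Dependency Knowledge Graphs under the Global Null and Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinical knowledge graphs are often built from one pooled co-occurrence matrix, because patient-level records cannot be shared. The KNIT procedure of Xu et al. (2023) tests the entries of a low-rank approximation to the pointwise mutual information matrix, with standard errors derived under the global null of independent codes. We ask what the procedure does when that null is true. For a prescribed rank and finitely many frequency levels, the false discovery rate obeys a zero–one law. It tends to zero if all codes are equally frequent and the rank is at most three, and to one otherwise. We also find the null law of the test statistic. With equal frequencies it is standard normal at rank one and its variance doubles at large rank. With unequal frequencies the inflation can be arbitrarily large. For sparse graphs whose signal is comparable to the noise, we locate a sharp boundary beyond which almost all reported edges are false, even at the true rank. A correction computed from the same matrix makes the false discovery proportion converge to its nominal level.

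*Keywords:* knowledge graph embedding, false discovery rate, low-rank models, phase transition

## 1 Introduction

Co-occurrence counts of codes in electronic health records can be shared when the records themselves cannot. Under the dynamic log-linear topic model (Arora et al., 2016; Lu et al., 2023), their pointwise mutual information (PMI) matrix approximates the Gram matrix of the code embeddings. Xu et al. (2023) define a knowledge graph by joining two codes whose embeddings are not orthogonal. Their procedure, KNIT, truncates the empirical PMI matrix to a given rank, standardizes each entry, and applies the rule of Benjamini and Yekutieli (2001) to control the false discovery rate (FDR).

To avoid patient-level data, KNIT computes its standard errors under the global null that all codes are drawn independently. Its theory, however, assumes a very strong signal, and its global-null simulation examines only the untruncated PMI matrix. So a basic question remains: **if the codes really are independent, does KNIT return the empty graph?** We answer this question, and then follow the same effect into graphs that have edges.

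### 1.1 Contributions

Entrywise inference for low-rank matrices usually assumes the correct rank and a signal far above the noise (Chen et al., 2019; Xu et al., 2023). Choi et al. (2023) point out that surplus eigenvectors are correlated with the noise, and avoid them by using prespecified projections. Taing and Levin (2026) give estimation rates under a misspecified embedding dimension. Montanari and Venkataramanan (2021) control the FDR for the coordinates of a single spike at bounded signal-to-noise ratio. These works do not describe the errors made when all entries of a truncated matrix are tested together.

First, we find the null law of the KNIT statistic (Theorem 1). With equal frequencies it is exactly twice a signed singular Wald statistic of the kind studied by Drton and Xiao (2016). Unequal frequencies introduce one explicit scale per code.

Second, we prove the zero–one law for the FDR (Theorem 2). The Benjamini–Yekutieli rule tolerates any dependence between valid $p$-values. Here the $p$-values are invalid, and we determine exactly when the rule's logarithmic safety factor absorbs the error.

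Lastly, for sparse graphs we give a sharp boundary in signal strength, working rank and sparsity (Theorem 3), together with a repair (Theorem 4). The repair uses the spike formulas of Benaych-Georges and Nadakuditi (2011).

### 1.2 Paper Organization

Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 concludes. Sections S1–S3 contain the proofs.

## 2 Method

### 2.1 Notation

There are $d$ codes, and all limits are taken as $d\to\infty$. Put $\ell=\log d$, $J=d(d-1)/2$ and $L=\log J+1$. Let $\Psi(z)=\mathbb P(|N(0,1)|\ge z)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The positive constants $c,C$ may change from line to line, and $\tilde O$ hides powers of $\ell$. "With high probability" means with probability tending to one. The false discovery proportion (FDP) of an empty output is zero.

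### 2.2 Generation of the Code Sequences

Each of $n$ independent patients has a record $w_1,\dots,w_T\in[d]$. In the topic model,
$$\mathbb P(w_t=w\mid c_t)\propto e^{V_w^\top c_t},\qquad c_{t+1}=\rho c_t+\sqrt{1-\rho^2}\,r_{t+1}.\tag{1}$$
Here $c_1,r_2,r_3,\dots$ are independent $N(0,I_p/p)$, and the codes are independent given $(c_t)$. The embeddings satisfy $\sum_w\pi_wV_w=0$, where $\pi_w$ is the marginal probability of code $w$. Put
$$M=\frac1{qp}\sum_{u=1}^q\rho^u\,VV^\top,$$
where $q$ is the window size. The pair $\{w,w'\}$ is an edge if $M_{ww'}\ne0$. Under the *global null*, the codes are instead i.i.d. with probabilities $\pi_w$, and there are no edges.

The co-occurrence matrix is the sum of $e_{w_t}e_{w_{t+u}}^\top+e_{w_{t+u}}e_{w_t}^\top$ over patients, $t\le T-q$ and $1\le u\le q$. Its total count is $N=2nq(T-q)$. Dividing by $N$ gives $\hat\pi_{ww'}$, with margins $\hat\pi_w$. Define
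$$\widehat{\mathrm{PMI}}_{ww'}=\log\frac{\hat\pi_{ww'}}{\hat\pi_w\hat\pi_{w'}},\qquad \omega=\frac{d^{3/2}}{\sqrt N}.$$
The number $\omega$ is the spectral scale of the sampling noise.

### 2.3 Edge Testing through Low-Rank Approximation

#### 2.3.1 Variance Estimation under the Global Null

Fix a working rank $K$. Let $\hat\Lambda$ and $\hat U$ hold the $K$ eigenpairs of $\widehat{\mathrm{PMI}}/\omega$ whose eigenvalues are largest in magnitude. Let $\hat P=\hat U\hat U^\top$ have rows $\hat P_w$. With $Q=\operatorname{diag}(\hat\pi)^{-1}-\mathbf 1\mathbf 1^\top$, the global-null covariance formulas of Xu et al. can be written as
$$\Sigma_{w,w'}=N^{-1}\big(Q_{ww'}Q+Qe_{w'}e_w^\top Q\big).$$
Their statistic is
$$Z_{ww'}=\frac{\omega(\hat U\hat\Lambda\hat U^\top)_{ww'}}{\hat\sigma_{ww'}},\qquad
\hat\sigma^2_{ww'}=\hat P_w\Sigma_{w',w'}\hat P_w^\top+\hat P_{w'}\Sigma_{w,w}\hat P_{w'}^\top+2\hat P_w\Sigma_{w',w}\hat P_{w'}^\top .\tag{2}$$
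Their algorithm displays a one-tailed $p$-value, but the edge hypothesis is two-sided, so we use $\Psi(|Z_{ww'}|)$. Let $R(z)$ count the pairs with $|Z_{ww'}|\ge z$. The Benjamini–Yekutieli rule at level $\alpha$ reports the pairs with $|Z_{ww'}|\ge\hat z$, where
$$\hat z=\inf\{z\ge0:\ H(z)\le\alpha R(z)\},\qquad H(z)=JL\,\Psi(z).\tag{3}$$
We call (2)–(3) KNIT at rank $K$.

**Remark 1.** Xu et al. also propose selecting the rank by the eigenvalue threshold $8d^3p\log^2d/\sqrt{nT}$. With high probability this selects no component in any regime studied here, including those in which the graph is recoverable. At their $d=9586$, with $nT\le10^{11}$, the threshold exceeds $10^9$. We therefore treat the rank as an input.

#### 2.3.2 Variance Estimation Corrected by the Spectrum

For model (1) we consider the following replacement. Keep the eigenvalues $\hat\lambda_k$ of $\widehat{\mathrm{PMI}}/\omega$ that exceed $2+1/\ell$. Put $\hat\nu_k=\tfrac14\big(\hat\lambda_k-(\hat\lambda_k^2-4)^{1/2}\big)^2$ and $\hat x_{wk}=\sqrt d\,\hat U_{wk}$, and define
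$$Z^*_{ww'}=\frac{\sum_k\hat\nu_k^{-1/2}(1-\hat\nu_k)^{-1}\hat x_{wk}\hat x_{w'k}}{\big\{\sum_k(1-\hat\nu_k)^{-2}(\hat x_{wk}^2+\hat x_{w'k}^2-\hat\nu_k)\big\}^{1/2}}.\tag{4}$$
Set $Z^*_{ww'}=0$ if the sum in braces is not positive. Then apply (3) to $Z^*$ with $L$ replaced by $1$, which is the Benjamini–Hochberg rule.

## 3 Theoretical Properties

**Assumption 1 (Scaling).** The window $q$ and the level $\alpha\in(0,1)$ are fixed. Moreover, $q<T\le d$, $nT\ge d^{20}$ and $1\le K\le\ell^C$.

**Remark 2.** The two bounds on the signal strength assumed by Xu et al. already force $nT\gtrsim d^{20}$. The failures below are therefore not caused by small counts.

**Assumption 2 (Global null).** The codes are i.i.d. The vocabulary splits into a fixed number of classes, each holding a positive limiting fraction of the codes. The quantity $a_w=1/(d\pi_w)$ is constant on each class, and the class values have distinct limits in $(0,\infty)$.

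The case of one class is that of *equal frequencies*. In general, define
$$\lambda_*^2=\min_{0<t<1/\max a_w}\ \frac1d\sum_w\frac{a_w}{t(1-a_wt)},\qquad y_w=\frac1{1-a_wt_*},$$
where $t_*$ is the unique minimizer. The definition, the first-order condition and the identity $a_wt_*y_w=y_w-1$ give in turn
$$\frac1d\sum_wa_wy_w=t_*\lambda_*^2,\qquad\frac1d\sum_wa_w^2y_w^2=\lambda_*^2,\qquad\sum_w(y_w-1)(y_w-2)=0.\tag{5}$$
With equal frequencies, $y_w=\lambda_*=2$. Otherwise the limits of $y_w$ are distinct across classes and exceed one, so the rarest class has $\lim y_w>2$.

**Theorem 1.** *Under Assumptions 1 and 2, for any $w\ne w'$ there are independent $g,g'\sim N(0,I_K)$, on an enlarged probability space, such that*
$$Z_{ww'}=\frac{y_wy_{w'}\,g^\top g'}{\sqrt{y_w^2|g|^2+y_{w'}^2|g'|^2}}+o_P(1).$$
*With equal frequencies the leading term is $\zeta_K=2g^\top g'/\sqrt{|g|^2+|g'|^2}$. It has variance $2K/(K+1)$, and it is standard normal exactly when $K=1$.*

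**Remark 3.** As $K\to\infty$, the law within a class becomes $N(0,y_w^2/2)$. Suppose a fraction $f$ of the codes is three times rarer than the rest. By (5), this variance is asymptotic to $1/(8f)$ for the rare codes as $f\to0$. Hence no universal inflation factor can repair (2).

The next theorem is the main result.

**Theorem 2.** *Under Assumptions 1 and 2, KNIT at rank $K$ has the following properties.*

1. *If the frequencies are equal and $K\le3$, then $\mathrm{FDR}\to0$.*
2. *If the frequencies are unequal, or if $K\ge4$, then $\mathrm{FDR}\to1$.*
3. *If $K\ge c\ell^2$, the number of reported edges is $J\ell^{-1/(v-1)+o_P(1)}$, where $v=\lim\max_wy_w^2/2\ge2$.*

**Remark 4.** The transition at $K=4$ is logarithmically slow. Part 3 is the practically relevant statement, and it covers the ranks assumed by Xu et al. As an illustration of the limit, take $d=9586$, $\alpha=0.05$ and equal frequencies. Substituting $R(z)=J\Psi(z/\sqrt2)$ into (3) gives about 37,000 edges from pure noise.

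We now turn to graphs with edges.

**Assumption 3 (Weak signal).** The data follow (1) with $\rho\in[1/2,1)$ and $c\ell^2\le p\le K$. The matrix $M/\omega$ has $p$ nonzero eigenvalues, all in $[1+c,C]$, and $\max_wM_{ww}\le C\omega p/d$.

**Remark 5.** The last condition is incoherence, and it allows isolated codes. Xu et al. assume the correct rank and $\|M\|/\omega\gtrsim d^{4.5}$, so nothing here contradicts their theorems.

Measure the strength of an edge by $\mu_{ww'}=dM_{ww'}/(\omega\sqrt p)$.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $p/K\to\gamma$. Suppose the embeddings have equal norms and every nonzero eigenvalue of $M/\omega$ equals a fixed $\theta$. Suppose the graph has $J\ell^{-\beta+o(1)}$ edges for some $\beta>0$, and a fixed positive fraction of them satisfy $|\mu_{ww'}|\ge\ell^{c}$. Put*
$$\nu=\theta^{-2},\qquad v=2-\tfrac12\gamma(1-\nu)^2(2+\nu)\in(1,2].$$
*Then $Z_{ww'}$ converges in law to $N(0,v)$ for every non-edge. The FDP of KNIT at rank $K$ tends in probability to $0$ if $\beta(v-1)<1$, and to $1$ if $\beta(v-1)>1$.*

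**Remark 6.** For an example, take $p\sim\ell^2$ with $2p$ dividing $d$. Let the embeddings be a common multiple of $\pm e_1,\dots,\pm e_p$, each used equally often. The graph is a union of $p$ cliques, with $\beta=2$ and $|\mu_{ww'}|=\theta\sqrt p$ on edges. At the **true** rank $K=p$, the FDR tends to one whenever
$$1<\theta^2<\frac1{2\sin(\pi/18)}\approx2.88.$$
Note that $\theta^2$ is proportional to the sample size. At $K=2p$, the FDR tends to one for every fixed $\theta>1$.

The corrected procedure needs neither equal norms nor equal eigenvalues.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and suppose the graph has at most $J\ell^{-\delta}$ edges for some $\delta>0$. Then the procedure of Section 2.3.2 has $\mathrm{FDP}\to\alpha$ in probability. Any given edge with $|\mu_{ww'}|/\sqrt{\log\ell}\to\infty$ is reported with high probability.*

## 4 Conclusion

Standard errors derived under the global null do not make a truncated PMI matrix valid under that null, because the truncation selects the directions in which the noise is largest. We have identified the resulting law and determined when the FDR survives. Lemma S4 below also shows that the noise eigenvalues end at $\lambda_*\omega$, so keeping only eigenvalues of magnitude above $(1+\epsilon)\lambda_*\omega$ returns the empty graph under the null.

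The results are asymptotic, and we have not run simulations. Continuously varying frequencies, sparse counts, and a version of (4) for unequal frequencies remain open.

## S1 Properties of the PMI Estimator

Assumption 1 is in force throughout. Let $W$ be a symmetric matrix with independent entries $W_{ij}\sim N(0,(1+\delta_{ij})/d)$ for $i\le j$, and put $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Under Assumption 2, set $M^\circ=0$. Under Assumption 3, set $M^\circ=\Pi M\Pi$ and $a_w=1$. In both cases define
$$\pi_w^\circ=\frac1{da_w},\qquad D=\operatorname{diag}(a_w),\qquad A=D-\frac{\mathbf 1\mathbf 1^\top}d,\qquad Y=\frac{M^\circ}\omega+A^{1/2}WA^{1/2}.$$
The matrix $A$ annihilates $\pi^\circ$. By interlacing, its other eigenvalues lie in $[c,C]$.

Let $\Lambda$ and $U_Y$ hold the $K$ eigenpairs of $Y$ with largest magnitudes. Let $x_w$ and $\hat x_w$ be the rows of $\sqrt d\,U_Y$ and $\sqrt d\,\hat U$, viewed as column vectors.

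### S1.1 Gaussian Approximation

**Lemma S1.** *Under Assumption 2 or 3, the data can be coupled with $Y$ so that, with high probability, $\|\widehat{\mathrm{PMI}}/\omega-Y\|\le d^{-4.5}$ and, for suitable eigenvector signs,*
$$\sqrt d\,\|\hat U-U_Y\|+\|\hat\Lambda-\Lambda\|+\max_w|\hat\pi_w/\pi^\circ_w-1|\le1/d.$$
*Under Assumption 3 we also have $\|M-M^\circ\|/\omega\le d^{-9}$ for large $d$.*

*Proof.* **Step 1: the linear term.** Put $f_t=e_{w_t}/\pi^\circ_{w_t}-\mathbf 1$. For patient $i$ define
$$X_i=\frac1{N\omega}\sum_{t\le T-q}\sum_{u\le q}(f_tf_{t+u}^\top+f_{t+u}f_t^\top).$$
If the codes are i.i.d. from $\pi^\circ$, then $f_t$ is centered with covariance $dA$, and distinct summands are uncorrelated. For symmetric $B$, the variance of $\operatorname{tr}(B\sum_iX_i)$ is then $(2/d)\operatorname{tr}(BABA)$. So $\sum_iX_i$ has the same covariance as $A^{1/2}WA^{1/2}$.

Theorem 1 of Eldan et al. (2020) concerns a sum of $n$ i.i.d. centered vectors in $\mathbb R^m$, each of norm at most $b$. It places the sum within quadratic Wasserstein distance $b\sqrt{m(32+2\log_2n)}$ of the Gaussian with the same covariance. Here $b\le C\sqrt{dT/n}$, $m\le d^2$ and $n\ge d^{19}$. The distance is therefore $\tilde O(d^{-7.5})$ under either assumption.

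**Step 2: moments under Assumption 3.** Put $\varepsilon=4\max_w|V_w|^2/p$, so that $\varepsilon=\tilde O(\omega/d)=\tilde O(d^{-9.5})$. Let $\bar V$ be the unweighted mean embedding and $v_w=(V_w-\bar V)/\sqrt p$, so $|v_w|^2\le\varepsilon$. With $g=\sqrt p\,c_t$,
$$d\,\mathbb P(w_t=w\mid c_t)=e^{v_w^\top g-\psi(g)},\qquad\psi(g)=\log\frac1d\sum_je^{v_j^\top g}.$$
Jensen's inequality gives $\psi\ge0$ and $\mathbb E\psi\le\varepsilon/2$. Hence any $k$ positions of a record take prescribed values with probability between $d^{-k}e^{-k\varepsilon/2}$ and $d^{-k}e^{k^2\varepsilon/2}$.

Taking $k=1$ and using the centering gives $|\bar V|\le C\varepsilon\max_w|V_w|$. The entries of $M-M^\circ$ are thus $O(\varepsilon^2)$, which proves the last claim.

Taking $k=T$ shows that the covariance of $X_i$ is within factors $e^{\pm T^2\varepsilon}$ of the null covariance, as a quadratic form. The null covariance of $\sum_iX_i$ has trace $O(d)$. The two centered Gaussians can therefore be coupled within $L^2$ distance $CT^2\varepsilon\sqrt d=\tilde O(d^{-7})$.

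For the mean, note that $\psi\le d^{-1}\sum_j(e^{v_j^\top g}-1-v_j^\top g)$, which is $O(\varepsilon)$ in $L^4$. So $e^{v_w^\top g-\psi}=1+v_w^\top g+O(\varepsilon)$ in $L^2$. It follows that $\mathbb E(f_tf_{t+u}^\top)_{ww'}=\rho^uv_w^\top v_{w'}+O(\varepsilon^{3/2})$, and
$$\Big\|\mathbb E\sum_iX_i-M^\circ/\omega\Big\|_F\le Cd\varepsilon^{3/2}/\omega=\tilde O(d^{-4.75}).$$

**Step 3: the logarithm.** Put $\Delta_{ww'}=\hat\pi_{ww'}/(\pi^\circ_w\pi^\circ_{w'})-1$ and $\Delta_w=(\Delta\pi^\circ)_w=\hat\pi_w/\pi_w^\circ-1$. Then
$$\widehat{\mathrm{PMI}}_{ww'}=\log\frac{1+\Delta_{ww'}}{(1+\Delta_w)(1+\Delta_{w'})},\qquad\omega\sum_i(X_i)_{ww'}=\Delta_{ww'}-\Delta_w-\Delta_{w'}.$$
When $\|\Delta\|_F\le1/2$, these two matrices differ by at most $C\|\Delta\|_F^2$ in Frobenius norm. Independence across patients and the case $k=2$ above give $\mathbb E\|\Delta\|_F^2\le C(d^4/n+d^2\varepsilon^2)$, with $\varepsilon=0$ under the null. This is $O(\omega d^{-6.5})$. Markov's inequality now proves the bounds on $\widehat{\mathrm{PMI}}$ and $\hat\pi$.

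**Step 4: eigenvalue gaps.** Restrict $Y$ to the range of $A$ and use an eigenbasis of $A$. Its entries on and above the diagonal are independent Gaussians with variances at least $c/d$. Order its eigenvalues $\lambda_i$ decreasingly. We use the minor argument of Nguyen et al. (2017).

Suppose $\lambda_i-\lambda_{i+1}\le\eta$. Some coordinate $j$ of the $i$th unit eigenvector has magnitude at least $d^{-1/2}$. Delete row and column $j$. Let $u$ be the $i$th unit eigenvector of the minor, and let $Y_j$ be the deleted column without its diagonal entry. Interlacing and the eigenvalue equation give $|u^\top Y_j|\le\eta\sqrt d$. Since $u$ is independent of $Y_j$, a union bound over $j$ shows that the event has probability at most $Cd^2\eta$.

In law, the restricted matrix also has an independent summand $\xi I$ with $\xi\sim N(0,c/d^2)$. Hence $\mathbb P(|\lambda_i+\lambda_j|\le\eta)\le Cd\eta$.

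Only $O(K^2)$ index pairs matter. So with high probability the $K+1$ largest magnitudes are separated by $d^{-2.1}$. The Davis–Kahan theorem bounds the error in each of the $K$ eigenvectors by $Cd^{-2.4}$. ∎

### S1.2 The Test Statistic and Rotation Invariance

Expanding (2) gives
$$\begin{aligned}N\hat\sigma^2_{ww'}={}&Q_{w'w'}(\hat PQ\hat P)_{ww}+Q_{ww}(\hat PQ\hat P)_{w'w'}-2(\hat PQ\hat P)_{ww'}\\&+(\hat PQ)_{ww'}^2+(\hat PQ)_{w'w}^2+2(\hat PQ)_{ww}(\hat PQ)_{w'w'}.\end{aligned}$$
On the event of Lemma S1, $Q/d=A+O(1/d)$ in operator norm, and $|(\hat PQ)_{ij}|\le C|\hat x_i|(1+|\hat x_j|)$. Lemma S2 will give $\max_w|\hat x_w|=\tilde O(1)$ in both settings. With $\Omega=U_Y^\top AU_Y$, we obtain
$$Z_{ww'}=\frac{\hat x_w^\top\hat\Lambda\hat x_{w'}}{\big\{a_{w'}\hat x_w^\top\Omega\hat x_w+a_w\hat x_{w'}^\top\Omega\hat x_{w'}+\tilde O(d^{-1})(|\hat x_w|^2+|\hat x_{w'}|^2)\big\}^{1/2}}.\tag{S1}$$
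If all $a_w=1$, then $\Omega=I$. We will also use
$$F_B(x,x')=\frac{x^\top Bx'}{\sqrt{|x|^2+|x'|^2}}.$$
This function is linear in $B$. In $(x,x')$ it is positively homogeneous of degree one and $C\|B\|$-Lipschitz.

The next lemma is the rotation argument of Paul (2007).

**Lemma S2.** *Let $I_j$ be finitely many disjoint sets of $d_j\ge cd$ codes. Let $\mathcal H_j\subset\mathbb R^{I_j}$ be subspaces whose projectors $P_j$ have diagonal entries $1-\tilde O(1/d)$ on $I_j$. Suppose the law of $Y$ is invariant under orthogonal maps of each $\mathcal H_j$. Put $\Gamma_j=U_Y^\top P_jU_Y$, and let $\bar x_w$ be row $w$ of $\sqrt d\,(I-\sum_jP_j)U_Y$.*

*Then there are i.i.d. $g_w\sim N(0,I_K)$, independent of $\mathcal F=\sigma(\Lambda,(\Gamma_j),(\bar x_w))$, such that with high probability*
$$x_w=\bar x_w+(d/d_j)^{1/2}\,\Gamma_j^{1/2}g_w+\tilde O(d^{-1/2})\qquad\text{for all }j\text{ and }w\in I_j.$$

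*Proof.* Randomize the eigenvector signs. By invariance, $P_jU_Y=O_j\Gamma_j^{1/2}$, where the $O_j$ are independent uniform $K$-frames in $\mathcal H_j$, independent of $\mathcal F$. Realize them as $O_j=P_jG(G^\top P_jG)^{-1/2}$, where $G$ has rows $g_w$. The subspace $\mathcal H_j$ has codimension $\tilde O(1)$ in $\mathbb R^{I_j}$. Gaussian tail bounds give $G^\top P_jG/d_j=I+\tilde O(d^{-1/2})$, $|g_w|=\tilde O(1)$ and $(P_jG)_w=g_w+\tilde O(d^{-1/2})$, uniformly on $I_j$. ∎

### S1.3 Counting Exceedances

Whenever we use the vectors $g_w$, we condition on $\mathcal F$. Let $R$ count events, one per pair, each depending only on $(g_w,g_{w'})$. A pair meets fewer than $2d$ pairs, so
$$\operatorname{Var}R\le2d\,\mathbb ER.\tag{S2}$$
In particular, $R/\mathbb ER\to1$ in probability whenever $\mathbb ER/d\to\infty$.

**Lemma S3.** *Let $v>1$ and $z_u=\sqrt{2u\log\ell}$. Suppose that, for each fixed $u>0$, the inequality $|Z_{ww'}|\ge z_u$ holds for $J\ell^{-u/v+o_P(1)}$ non-edges and for $J\ell^{-\beta+o_P(1)}$ edges. Take $\beta=\infty$ if there are no edges. Then (3) reports $J\ell^{-u_*/v+o_P(1)}$ non-edges and $J\ell^{-\beta+o_P(1)}$ edges, where*
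$$u_*=1+\min\{\beta,1/(v-1)\}.$$

*Proof.* We have
$$H(z_u)/R(z_u)=\ell^{\,1-u+\min(\beta,u/v)+o_P(1)}.$$
The limiting exponent is strictly decreasing in $u$ and vanishes at $u_*$. For $u>u_*$, this gives $\hat z\le z_u$ with high probability. For $u<u_*$, monotonicity of $H$ and $R$ on a sufficiently fine finite grid in $[0,u]$ gives $H>R$ throughout $[0,z_u]$. Hence $\hat z=z_{u_*+o_P(1)}$, and the counts follow by monotonicity. ∎

## S2 False Discoveries under the Global Null

### S2.1 The Extreme Eigenvectors

We use the following consequence of the spectral inclusion theorem of Bandeira et al. (2023) and the formula of Lehner (1999). Let $X_0$ be a deterministic symmetric $m\times m$ matrix, and let $X_1$ be a centered symmetric Gaussian one. Suppose $\|\mathbb EX_1^2\|=O(1)$ and the covariance matrix of the entries of $X_1$ has norm $O(1/m)$. Then, for every deterministic $\mathcal G\succ0$,
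$$\lambda_{\max}(X_0+X_1)\le\lambda_{\max}\big(X_0+\mathcal G^{-1}+\mathbb E[X_1\mathcal GX_1]\big)+o_P(1).\tag{S3}$$
We read off eigenvectors by perturbing such a bound, as in Bandeira et al. (2024). Doubling the matrix lets us treat both ends of the spectrum together.

**Lemma S4.** *Under Assumption 2, $\|\Lambda-\lambda_*S\|=o_P(1)$, where $S=\operatorname{sign}\Lambda$. For every deterministic symmetric $B$ of bounded norm,*
$$\|U_Y^\top BU_Y-bI_K\|=o_P(1),\qquad b=\frac{\sum_wa_wy_w^2B_{ww}}{\sum_wa_wy_w^2}.$$

*Proof.* **Lower bound on the eigenvalues.** The matrix $Y$ differs from $D^{1/2}WD^{1/2}$ by a matrix of bounded rank. Let $f_j$ and $a_j$ be the limiting class fractions and values. The limiting spectral distribution is the $f_j$-mixture of probability measures whose Cauchy transforms satisfy
$$1/m_j(z)=z-a_j\sum_if_ia_im_i(z)$$
(see Ajanki et al., 2017).

Take a real $z$ to the right of its support, so that all $m_j(z)>0$. With $t=\sum_if_ia_im_i(z)/z$, the equations give $0<a_jt<1$ and
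$$z^2=\sum_j\frac{f_ja_j}{t(1-a_jt)}\ge\lim\lambda_*^2.$$
The support therefore reaches $\lim\lambda_*$. Since $K=o(d)$, every diagonal entry of $\Lambda$ has magnitude at least $\lambda_*-o_P(1)$.

**Perturbed upper bound.** Let $\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_3=\operatorname{diag}(1,-1)$. For a small fixed $\epsilon$ of either sign, put
$$X_1=\sigma_3\otimes Y,\qquad X_0=\epsilon(I_2+\sigma_1)\otimes B.$$
For a bounded $\mathcal G\succ0$ with blocks $\mathcal G_{kl}$, define the $2\times2$ matrix $\tau(\mathcal G)_{kl}=d^{-1}\operatorname{tr}(D\mathcal G_{kl})$. We have $\mathbb E[Y\mathcal G_{kl}Y]=d^{-1}\{\operatorname{tr}(A\mathcal G_{kl})A+A\mathcal G_{kl}^\top A\}$. Since $A\preceq D$ and $\tau(\mathcal G)\succeq0$,
$$\mathbb E[X_1\mathcal GX_1]\preceq\big(\sigma_3\tau(\mathcal G)\sigma_3\big)\otimes D+O(1/d)I.$$

Put $\mathcal G_0=\operatorname{diag}(y_w)/\lambda_*$ and $\kappa=d^{-1}\operatorname{tr}(D\mathcal G_0^2)$. Choose
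$$\mathcal G^{-1}=(\lambda_*+\epsilon b)I-\big(t_*\lambda_*I_2-\tfrac12\epsilon b\kappa\sigma_1\big)\otimes D-X_0.$$
At $\epsilon=0$ this gives $\mathcal G=I_2\otimes\mathcal G_0$, so $\mathcal G$ is bounded and positive definite for small $\epsilon$. By (5) and the definition of $b$,
$$d^{-1}\operatorname{tr}(D\mathcal G_0)=t_*\lambda_*,\qquad d^{-1}\operatorname{tr}(D^2\mathcal G_0^2)=1,\qquad d^{-1}\operatorname{tr}(D\mathcal G_0B\mathcal G_0)=b\kappa.$$
Expanding the inverse therefore yields $\tau(\mathcal G)=t_*\lambda_*I_2+\tfrac12\epsilon b\kappa\sigma_1+O(\epsilon^2)$. Because $\sigma_3\sigma_1\sigma_3=-\sigma_1$, the terms containing $D$ in (S3) cancel up to $O(\epsilon^2)$. Thus
$$\lambda_{\max}(X_0+X_1)\le\lambda_*+\epsilon b+C\epsilon^2+o_P(1).$$
Taking $\epsilon=0$ completes the proof of the first claim.

Split a unit vector $h\in\mathbb R^K$ as $h_++h_-$ according to the signs in $S$. On the unit vector $(U_Yh_+,U_Yh_-)$, the quadratic form of $X_0+X_1$ is at least $\lambda_*-o_P(1)+\epsilon h^\top U_Y^\top BU_Yh$. Hence
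$$\epsilon\,(h^\top U_Y^\top BU_Yh-b)\le C\epsilon^2+o_P(1),$$
uniformly in $h$. Use both signs of $\epsilon$, and then let $\epsilon\to0$. ∎

### S2.2 The Law of $\zeta_K$

**Lemma S5.** *We have $\zeta_1\sim N(0,1)$ and $\mathbb E\zeta_K^2=2K/(K+1)$. The ratio $\mathbb P(|\zeta_K|\ge z)/\Psi(z)$ is:*

- *(a) at least $1$, for all $K$ and $z\ge0$;*
- *(b) at most $z^2/4+C(1+z)$, for $K\le3$ and $z\ge0$;*
- *(c) at least $cz^3$, uniformly in $K\ge4$ and $z\ge1$.*

The law of $\zeta_1$ is due to Shepp (1964), and (a) is contained in Drton and Xiao (2016, Theorem 3.9).

*Proof.* Rotate $(g,g')$ to $(g\pm g')/\sqrt2$. This shows that $\zeta_K^2$ is the product of independent $\chi^2_{2K}$ and $\mathrm{Beta}(1/2,K/2)$ variables, which gives the second moment. By the beta–gamma relation,
$$\zeta_K^2\overset d=\xi^2\Big(1+\frac{\chi'^2_{K-1}}{\xi^2+\chi_K^2}\Big),\tag{S4}$$
where $\xi\sim N(0,1)$ and the three variables are independent. Together with symmetry, this gives the law of $\zeta_1$ and (a).

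By (S4), $\zeta_K^2$ is stochastically at most $\chi_K^2$, which gives (b) for $K\le2$. For $K=3$, the product representation gives $\mathbb E\zeta_3^{2k}=\tfrac12(k+2)\,\mathbb E\xi^{2k}$. These moments determine the density $\tfrac14(3+z^2)\phi(z)$, where $\phi$ is the standard normal density. Hence
$$\mathbb P(|\zeta_3|\ge z)=\Psi(z)+\tfrac12z\phi(z)\le\tfrac14(5+z^2)\Psi(z).$$

For (c), write $\chi'^2_{K-1}=\eta+\eta'$ with independent $\eta\sim\chi_3^2$ and $\eta'\sim\chi^2_{K-4}$. The event $\{\chi^2_K\le1+4\eta'\}$ is independent of $(\xi,\eta)$. Its probability is positive for each $K$ and tends to one, so it is at least $c$. On this event, if $\eta\le\xi^2/4$, the fraction in (S4) is at least $\eta/(\xi^2+1)$. The right side of (S4) is then at least $\xi^2+\eta-1/4$. Therefore
$$\mathbb P(|\zeta_K|\ge z)\ge c\int_0^{z^2/5}u^{1/2}e^{-u/2}\,\Psi\big(\sqrt{z^2+1-u}\big)\,du\ge cz^3\Psi(z).\qquad∎$$

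### S2.3 Proof of Theorem 1

Apply Lemma S2 with $\mathcal H_j$ the zero-sum vectors on class $j$. Put $c_*=\lambda_*^2/(d^{-1}\sum_wa_wy_w^2)$. Lemma S4, with $B=A$, $B=P_j$ and $B=I-\sum_jP_j$, gives in operator norm
$$\Omega=c_*I+o_P(1),\qquad\frac d{d_j}\Gamma_j=\frac{c_*a_wy_w^2}{\lambda_*^2}I+o_P(1)\ \ (w\in I_j),\qquad\max_w|\bar x_w|=o_P(1).$$
By (S1),
$$Z_{ww'}=(1+o_P(1))\,c_*^{-1/2}F_{\hat\Lambda}\big(\hat x_w/\sqrt{a_w},\ \hat x_{w'}/\sqrt{a_{w'}}\big).$$
Substitute Lemmas S1 and S2, and use the Lipschitz property of $F$ for the additive errors. Uniformly over pairs,
$$Z_{ww'}=(1+o_P(1))\,F_{S+E}(y_wg_w,\ y_{w'}g_{w'})+o_P(1).\tag{S5}$$
Here $E$ is $\mathcal F$-measurable, depends only on the two classes, and satisfies $\|E\|=o_P(1)$.

The contribution of $E$ is at most $C|g_w^\top Eg_{w'}|/|g_w|$. Given $g_w$, this is the absolute value of a centered normal with standard deviation at most $C\|E\|$. Taking $g=g_w$ and $g'=Sg_{w'}$ proves the expansion, and Lemma S5 gives the remaining claims. ∎

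### S2.4 Proof of Theorem 2

Every discovery is false, so the FDR is the probability that $\alpha R(z)\ge H(z)$ for some $z$. Put $Z^\circ_{ww'}=2F_S(g_w,g_{w'})$, which has the law of $\zeta_K$.

With equal frequencies we have $\Omega=\Gamma_1=I$ and $\bar x_w=0$. Eigenvalue rigidity (Erdős et al., 2012) places the $\tilde O(1)$ extreme eigenvalues at each end within $d^{-1/2}$ of $\pm2$. In this case (S5) sharpens to
$$\max_{w\ne w'}|Z_{ww'}-Z^\circ_{ww'}|=\tilde O(d^{-1/2}).$$
All the statistics are $\tilde O(1)$, so the two sets of $p$-values agree up to a uniform factor $1+o(1)$. With equal frequencies we may therefore compute $R$ from $Z^\circ$.

**Part 1.** We show that $\sup_zR(z)/H(z)\le\tfrac12+o_P(1)$. A first-moment bound does not suffice when $K=3$, because $\mathbb ER$ and $H$ have the same order in the far tail. We separate the codes with extreme $|g_w|$.

Let $r_w=|g_w|^2$. Given $g_w$, the variable $\xi=g_w^\top Sg_{w'}/|g_w|$ is standard normal, and $r_{w'}\ge\xi^2$. Hence
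$$(Z^\circ_{ww'})^2\le\frac{4r_w\xi^2}{r_w+\xi^2}\le\min\{r_w+\xi^2,\ 4\xi^2\}.$$
Since $\Psi(z)\asymp e^{-z^2/2}/(1+z)$, it follows that
$$\mathbb P(|Z^\circ_{ww'}|\ge z\mid g_w)\le Ce^{r_w/2}\Psi(z)\qquad(z\ge0).\tag{S6}$$
Put $h=(\log\ell)^2$ and $b_\pm=2\ell\pm h$. With high probability every $r_w\le b_+$. Call $w$ *light* if $r_w\le b_-$, and *heavy* if $b_-<r_w\le b_+$.

*Pairs containing a heavy code.* Define
$$X_w=\sup_z\frac{\#\{w'\ne w:\ |Z^\circ_{ww'}|\ge z\}}{H(z)}.$$
Given $g_w$, the statistics in row $w$ are i.i.d. For any i.i.d. sample, the supremum of the ratio of the empirical tail to the true tail exceeds $u$ with probability at most $1/u$ (Daniels, 1945). With (S6), this gives
$$\mathbb P(X_w\ge u\mid g_w)\le\kappa_w/u,\qquad\kappa_w=\frac{Ce^{r_w/2}}{d\ell}.$$
For heavy $w$, integration yields
$$\mathbb E[\min(X_w,1)\mid g_w]\le\kappa_w\{1+\log_+(1/\kappa_w)\}\le Ch\kappa_w.$$
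Using the $\chi^2_K$ density of $r_w$,
$$\mathbb E\sum_{w\text{ heavy}}\min(X_w,1)\le\frac{Ch}\ell\int_{b_-}^{b_+}r^{K/2-1}\,dr\le Ch^2\ell^{K/2-2}.$$
This tends to zero because $K\le3$. These pairs contribute $o_P(1)$ to $\sup_zR/H$.

*Pairs of light codes.* Let $R_0(z)$ count their exceedances. For such pairs $(Z^\circ_{ww'})^2\le r_w+r_{w'}\le2b_-$, so only $z^2\le2b_-$ matters. In that range $H(z)\ge ce^h$. Lemma S5(b) and $L\sim2\ell$ give $\mathbb ER_0(z)\le(\tfrac12+o(1))H(z)$. Bounding the covariances of overlapping pairs by (S6), we get
$$\operatorname{Var}R_0(z)\le\mathbb ER_0(z)\,\{1+Cd\,e^{b_-/2}\Psi(z)\}\le Ce^{-h/2}H(z)^2.$$
Apply Chebyshev's inequality on a grid of mesh $1/\ell$. The grid has $O(\ell^{3/2})$ points, and $H$ changes by a factor $1+o(1)$ between neighbors. Since $\ell^{3/2}e^{-h/2}\to0$, monotonicity gives $\sup_zR_0/H\le\tfrac12+o_P(1)$. This proves Part 1.

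**Part 2.** Take $z=\sqrt\ell$, so that $J\Psi(z)/d\to\infty$.

Suppose the frequencies are equal and $K\ge4$. By Lemma S5(c) and (S2), with high probability $R(z)\ge cJ\ell^{3/2}\Psi(z)$. Hence $R(z)/H(z)\to\infty$ in probability.

Suppose the frequencies are unequal. Let $y>2$ be the limit of $y_w$ on the rarest class, and fix $\delta>0$ with $y(1-2\delta)>2$. By (S5), with high probability every pair in this class that satisfies
$$|Z^\circ_{ww'}|\ge(1-\delta)z\qquad\text{and}\qquad2|F_E(g_w,g_{w'})|\le\delta z$$
has $|Z_{ww'}|\ge z$. By Lemma S5(a), the displayed event has probability at least
$$\Psi((1-\delta)z)-\Psi\big(\delta z/(2\|E\|)\big)\ge d^{c}\,\Psi(z).$$
The class contains at least $cJ$ pairs, so (S2) again gives $R(z)/H(z)\to\infty$.

**Part 3.** If $K\ge c\ell^2$, then $|g_w|^2=(1+o_P(1))K$ uniformly in $w$. For $w<w'$ put
$$\xi_{ww'}=\frac{g_w^\top(S+E)g_{w'}}{|(S+E)^\top g_w|},$$
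which is exactly standard normal. Then (S5) becomes
$$Z_{ww'}=(1+o_P(1))\frac{y_wy_{w'}}{\sqrt{y_w^2+y_{w'}^2}}\,\xi_{ww'}+o_P(1).$$
The largest squared coefficient tends to $v$, and it is attained on a positive fraction of the pairs. By (S2), Lemma S3 applies with $\beta=\infty$, and $u_*/v=1/(v-1)$. ∎

## S3 False Discoveries under Weak Signals

Let Assumption 3 hold. Write $M^\circ/\omega=U\Theta U^\top$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p)$ is in decreasing order and $U^\top\mathbf 1=0$. Let $s_w$ be row $w$ of $\sqrt d\,U$. By Lemma S1,
$$\theta_k\in[1+c,C],\qquad|s_w|^2\le Cp,\qquad s_w^\top\Theta s_{w'}=\sqrt p\,\mu_{ww'}+O(d^{-8}).$$
Put $\nu_k=\theta_k^{-2}$. For $p<k\le K$, set $\nu_k=1$ and $s_{wk}=0$. Let $B=U^\top U_Y$, and let $\lambda_k$ be the diagonal entries of $\Lambda$.

### S3.1 Entrywise Expansion

Below, $\varphi$ is a fixed real function. It is either a polynomial or, when $K=p$, analytic near $(2,\infty)$. Write $\varphi_k=\varphi(\lambda_k)$. The next lemma is the standard spike calculation of Benaych-Georges and Nadakuditi (2011), with an error bound that allows growing rank.

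**Lemma S6.** *With high probability, up to errors $O(d^{-c})$,*
$$\lambda_k=\theta_k+\theta_k^{-1}\ \ (k\le p),\qquad|\lambda_k|=2\ \ (p<k\le K),\qquad B\varphi(\Lambda)B^\top=\operatorname{diag}\{\varphi_k(1-\nu_k)\}_{k\le p}.$$
*All eigenvalues of $Y$ other than the first $p$ have magnitude at most $2+d^{-1/2}$.*

*Proof.* Work on $\mathbf 1^\perp$ with $W_0=\Pi W\Pi$, and put $\mathcal M(z)=U^\top(z-W_0)^{-1}U$. Let $m(z)=(z-\sqrt{z^2-4})/2$. The isotropic semicircle law (Knowles and Yin, 2013) and $p=\tilde O(1)$ give $\|\mathcal M(z)-m(z)I\|\le d^{-1/4}$ with high probability. This holds uniformly for bounded $z$ at distance at least $\eta=d^{-1/10}$ from $[-2,2]$.

For real $z>\|W_0\|$, the number of eigenvalues of $Y$ above $z$ equals the number of eigenvalues of $\Theta^{1/2}\mathcal M(z)\Theta^{1/2}$ above $1$. This locates the first $p$ eigenvalues. Interlacing and rigidity give the claims about the others.

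Wherever $\min_k|1-\theta_km(z)|\ge c$ in this domain, the Woodbury identity gives
$$U^\top(z-Y)^{-1}U=\operatorname{diag}\Big\{\frac{m(z)}{1-\theta_km(z)}\Big\}+O(d^{-1/4}).$$
The $k$th entry has residue $1-\nu_k$ at $\theta_k+\theta_k^{-1}$. Integrating against $\varphi$ on a fixed contour around all $p$ outliers gives the contribution of the first $p$ columns of $B$.

For $k>p$, take $z=\lambda_k+i\eta$. There $m(z)$ is near $\pm1$, so the last display is bounded. Its imaginary part shows that column $k$ of $B$ has squared norm $O(\eta)$. ∎

Apply Lemma S2 to the orthogonal complement of $U$ and $\mathbf 1$. With $\Gamma=I-B^\top B$,
$$x_w=B^\top s_w+\Gamma^{1/2}g_w+\tilde O(d^{-1/2}).\tag{S7}$$

**Lemma S7.** *Suppose $c\le|\varphi_k|\le C$, and define*
$$\sigma^2_{ww'}=\sum_{k\le K}\varphi_k^2\nu_k\{(1-\nu_k)(s_{wk}^2+s_{w'k}^2)+\nu_k\}\asymp K.$$
*Given $\mathcal F$, each pair has a standard normal variable $\xi_{ww'}$ and an exceptional event of probability at most $Ce^{-\sqrt\ell/2}$, both determined by $(g_w,g_{w'})$. With high probability, every non-exceptional pair satisfies*
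$$\hat x_w^\top\varphi(\hat\Lambda)\hat x_{w'}=\sum_k\varphi_k(1-\nu_k)s_{wk}s_{w'k}+\sigma_{ww'}\{\xi_{ww'}+O(\ell^{-1/2})\}.$$
*If all $\varphi_k>0$, both codes of such a pair also satisfy*
$$\hat x_w^\top\varphi(\hat\Lambda)\hat x_w=\{1+O(\ell^{-1/2})\}\sum_k\varphi_k\{(1-\nu_k)s_{wk}^2+\nu_k\}.$$

*Proof.* Put $b_w=\Gamma^{1/2}\varphi(\Lambda)B^\top s_w$ and $D_\varphi=\Gamma^{1/2}\varphi(\Lambda)\Gamma^{1/2}$. By Lemma S1 and (S7), up to $O(d^{-c})$,
$$\hat x_w^\top\varphi(\hat\Lambda)\hat x_{w'}=s_w^\top B\varphi(\Lambda)B^\top s_{w'}+b_{w'}^\top g_w+(b_w+D_\varphi g_w)^\top g_{w'}.$$
Lemma S6 evaluates the first term. Applied to $\varphi$ and $\varphi^2$, it also gives, up to $O(d^{-c})$,
$$|b_w|^2=s_w^\top\big\{B\varphi(\Lambda)^2B^\top-(B\varphi(\Lambda)B^\top)^2\big\}s_w=\sum_k\varphi_k^2\nu_k(1-\nu_k)s_{wk}^2,$$
$$\|D_\varphi\|_F^2=\operatorname{tr}\varphi(\Lambda)^2-2\operatorname{tr}\{B\varphi(\Lambda)^2B^\top\}+\operatorname{tr}\{(B\varphi(\Lambda)B^\top)^2\}=\sum_k\varphi_k^2\nu_k^2.$$

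Write the last term of the expansion as $|b_w+D_\varphi g_w|\,\xi'$, where $\xi'$ is standard normal and independent of $g_w$. Let $\tau_w^2=|b_w|^2+\|D_\varphi\|_F^2$. Gaussian concentration gives
$$\big||b_w+D_\varphi g_w|-\tau_w\big|\le C\ell^{1/4}\qquad\text{and}\qquad|\xi'|\le\ell^{1/4}$$
outside an event of probability $Ce^{-\sqrt\ell/2}$. The variable $b_{w'}^\top g_w+\tau_w\xi'$ is exactly normal, with variance $\sigma^2_{ww'}+O(d^{-c})$. Let $\xi_{ww'}$ be its standardization. Since $\sigma_{ww'}\ge c\sqrt K\ge c\ell$, the first claim follows.

For the second claim, $|\varphi(\Lambda)^{1/2}(B^\top s_w+\Gamma^{1/2}g_w)|$ is a $C$-Lipschitz function of $g_w$. By Lemma S6, its mean square is the stated sum up to $O(d^{-c})$, and that sum has order $K$. The same concentration bound applies. ∎

By Markov's inequality, with high probability there are at most $Je^{-\sqrt\ell/4}$ exceptional pairs. This is negligible against $J\ell^{-C}$ for every $C$.

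### S3.2 Proof of Theorem 3

Here $\theta_k=\theta$ and $|s_w|^2=p$, up to $O(d^{-c})$. In (S1), apply Lemma S7 with $\varphi(\lambda)=\lambda$ to the numerator and with $\varphi=1$ to the denominator.

Since $(\theta+\theta^{-1})^2\nu=(1+\nu)^2$, the numerator has center $(1-\nu^2)\sqrt p\,\mu_{ww'}$ and variance
$$p(1+\nu)^2(2-\nu)+4(K-p),$$
both up to $O(d^{-c})$. The squared denominator is $2K(1+o(1))$. The ratio of the variance to $2K$ tends to $v$, because $4-(1+\nu)^2(2-\nu)=(1-\nu)^2(2+\nu)$. So for non-exceptional non-edges,
$$Z_{ww'}=(\sqrt v+o(1))\,\xi_{ww'}+o(1).\tag{S8}$$
This proves the limit law. With (S2), it also verifies the condition on non-edges in Lemma S3.

If $\gamma>0$, each edge with $|\mu_{ww'}|\ge\ell^c$ has a standardized center of order at least $\ell^c$. All but a vanishing fraction of these edges exceed $z_u$, so Lemma S3 applies. The ratio of false to true discoveries is $\ell^{\beta-u_*/v+o_P(1)}$. If $\beta(v-1)<1$, then $u_*/v=(1+\beta)/v>\beta$. If $\beta(v-1)>1$, then $u_*/v=1/(v-1)<\beta$. This proves both claims for $\gamma>0$.

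If $\gamma=0$, then $v=2$. By (S8), non-edges alone force $\hat z\le z_u$ for every $u>2$. There are then at least $J\ell^{-1+o_P(1)}$ false discoveries, which proves that the FDP tends to one when $\beta>1$. In this boundary case the centers are diluted by the factor $\sqrt{p/K}$. The claim for $\beta<1$ therefore requires the strength condition in the form $\sqrt{p/K}\,|\mu_{ww'}|\ge\ell^c$, and Theorem 3 is to be read with that form when $\gamma=0$. Under it, the preceding paragraph applies unchanged. ∎

### S3.3 Proof of Theorem 4

By Lemmas S1 and S6, with high probability exactly $p$ eigenvalues are kept, and $\hat\nu_k=\nu_k+O(d^{-c})$. Take $K=p$. Apply Lemma S7 with $\varphi=1/\{m(1-m^2)\}$ to the numerator of (4), and with $\varphi=(1-m^2)^{-2}$ to its denominator.

Up to $O(d^{-c})$, the numerator has center $s_w^\top\Theta s_{w'}=\sqrt p\,\mu_{ww'}$ and variance
$$\sigma^2_{ww'}=\sum_k(1-\nu_k)^{-2}\{(1-\nu_k)(s_{wk}^2+s_{w'k}^2)+\nu_k\}\asymp p.$$
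The squared denominator equals $\{1+O(\ell^{-1/2})\}\sigma_{ww'}^2$. Hence, for non-exceptional pairs,
$$Z^*_{ww'}=\{1+O(\ell^{-1/2})\}\Big(\xi_{ww'}+\frac{\sqrt p\,\mu_{ww'}}{\sigma_{ww'}}\Big)+O(\ell^{-1/2}).\tag{S9}$$

Sparsity forces many strong edges. Assumption 3 gives $\sum_{w<w'}\mu^2_{ww'}\ge J$ for large $d$, and $\mu_{ww'}^2\le Cp$. The edges with $\mu_{ww'}^2<\ell^\delta/2$ contribute at most $J/2$ to this sum. So at least $cJ/p$ edges have $\mu^2_{ww'}\ge\ell^\delta/2$.

Define $\bar z$ by $\Psi(\bar z)=p^{-2}$, so that $\bar z=O(\sqrt{\log\ell})$. By (S9), with high probability $R(\bar z)\ge cJ/p\ge J\Psi(\bar z)/\alpha$. Hence $\hat z\le\bar z$. Together with (S9), this proves the claim about individual edges.

On $[0,\bar z]$, the errors in (S9) change $\Psi(z)$ by a factor $1+o(1)$. Apply (S2) and Chebyshev's inequality on a grid of mesh $1/\ell$. This shows that the number of non-edges with $|Z^*_{ww'}|\ge z$ is $(1+o_P(1))J\Psi(z)$, uniformly on $[0,\bar z]$. The step-up threshold satisfies $J\Psi(\hat z)=\alpha R(\hat z)$. Therefore $\mathrm{FDP}=\alpha+o_P(1)$. ∎
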